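# Coin Tossing in Confident Iterative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confident iterative learner remembers only its last hypothesis and has to converge on every input. We ask what it gains by tossing coins. We construct a decidable class of finite sets which such a learner learns with probability one, although no deterministic confident iterative learner learns it with any oracle. This gap is caused by the combination of confidence and iterativeness, and it disappears if either is dropped.
Next, we compare coins with rereading the input. No finite team with a bounded number of passes can replace the coins, but one learner with an unbounded number of passes can. Lastly, we determine the probability hierarchy. Two success probabilities $p<p'$ give the same learning power exactly if $[p,p']$ contains no number $1/n$.

**Keywords:** Inductive inference; Confident iterative learning; Probabilistic learning; Multi-pass learning; Fat text.

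## 1 Introduction

In learning from text, a learner receives the elements of a language one at a time and has to converge to a description of it. The learner is *iterative* if each hypothesis depends only on the previous one and the current datum. It is *confident* if it converges on all inputs, including those for languages outside its class, see [10]. Doskoč [5] combined the two requirements. He showed that a class may have a confident learner and an iterative learner without having a confident iterative one.

The difficulty is that a confident iterative learner must at some point stop recording data, and the decisive datum may arrive just afterwards. So it is natural to let the learner decide at random what to record. Its coins are then subject to the same restrictions as its data: an outcome is lost unless it is stored in the hypothesis, and the hypothesis has to converge. Can such coins be of any use?

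For the classical criteria, probability one adds nothing to determinism, see [1]. Pitt [11] proved that, for functions, each probability in $(\frac1{n+1},\frac1n]$ has the power of a team of $n$ deterministic learners. Kinber and Zeugmann [8] found the same breakpoints for one-sided error. Closest to our question are two results on the advantages of coins. They can reduce the size of a learner's memory [6], and under monotonicity constraints probability one can beat computable deterministic learners [9]. The advantage found here holds against deterministic learners with hypotheses of any size and with unlimited computational power.

In **Section 2**, we prove this separation, Theorem 10, and show that it needs both restrictions. In **Section 3**, we use that a confident iterative learner can resume its work after a complete pass over a text. Theorems 17 and 19 compare coins with passes. In **Section 4**, we obtain the Hierarchy Theorem 27, in which each of Pitt's levels splits in two.

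Two standard ideas are used throughout. One is the locking argument of [2]. The other is that data may be inserted into a text wherever an iterative learner ignores them, see for example [3].

**Notation 1.** Finite objects are identified with their codes in $\mathbb N$, and languages are non-empty. A *text* for $L$ is an infinite sequence with content $L$. It is *fat* if each element of $L$ occurs infinitely often. A *listing* of a finite set is a finite sequence with that content. A class of finite sets is *decidable* if its set of canonical indices is. We write $\mathcal S$ for the class of singletons.

**Definition 2.** A *machine* $M$ consists of an initial hypothesis, a set $H_q\subseteq\mathbb N$ for each hypothesis $q\in\mathbb N$, and a probability distribution $M(q,x)$ on hypotheses for all $q,x$. On datum $x$, the machine replaces its hypothesis $q$ by a fresh sample from $M(q,x)$.

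It is *deterministic* if all distributions are point masses. It is *computable* if the $H_q$ are uniformly decidable and $M(q,x)$ is a finite table of rationals computable from $q,x$. We say that $q$ *ignores* $x$ if $M(q,x)(q)=1$, and that $q$ *may ignore* $x$ if $M(q,x)(q)>0$.

**Definition 3 (PCI).** A machine is *confident* if, on each infinite input sequence, its hypotheses converge with probability one. It *learns $\mathcal C$ with probability $p$* if, on each text for each $L\in\mathcal C$, it converges with probability at least $p$ to some $q$ with $H_q=L$.

For $0<p\le1$, we write $\mathcal C\in\mathrm{PCI}_p$ if a computable confident machine does so. We write $\mathcal C\in\mathrm{CI}$ if this machine can be chosen deterministic.

*Remark 4.* Our CI is the class comprising version from [5]. Allowing empty $H_q$ is harmless, as one can add the first datum to every conjecture. All learners we construct effectively can output $W$-indices instead, by padding. Our negative results allow arbitrary machines, so they cover all hypothesis spaces and all oracles.

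*Remark 5.* If $M$ is confident, then on each input sequence

$$\Pr[M\text{ changes its mind after step }t]\longrightarrow0\qquad(t\to\infty).\tag{1}$$

We will often *run a machine on a part of the data*. This means starting it on the first relevant datum, storing that datum, and feeding it again in place of each irrelevant one. The machine then reads a text for the relevant part.

## 2 Learning with Probability One

We will hide a language in the leaves of a finite tree, which is presented depth first.

**Notation 6.** Binary strings are ordered lexicographically, with each string preceding its extensions. A *tree* is a finite, non-empty, prefix-closed set of strings in which each node has two children or none. The *weight* of a set $E$ of leaves is $\sum_{s\in E}2^{-|s|}$. So the set of all leaves has weight $1$.

An *address* is a non-empty, finite, strictly increasing sequence of strings, and its *position* is its last entry. Two addresses are *compatible* if one is an initial segment of the other. For a node $s$ of a tree $\tau$, the address $\tau[s]$ lists all nodes $t\le s$ of $\tau$.

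**Definition 7.** We use two kinds of data. A *pair* $(u,y)$ consists of an address $u$ and a *label* $y\in\mathbb N$. A *name* $(\tau,E,c)$ consists of a tree, a set of its leaves, and a map $c$ from its inner nodes to $\mathbb N$. Let

$$L(\tau,E,c;K)=\{(\tau,E,c)\}\cup\{(\tau[s],c(s)):s\text{ inner}\}\cup\{(\tau[s],y):s\in E,\ y\in K\}.$$

For $0<\theta\le1$, the class $\mathcal T_\theta(\mathcal C)$ consists of all these sets with $K\in\mathcal C$ and $E$ of weight at least $\theta$. For finite $K$, a *tree listing* gives the pairs in the order of their positions, and then the name.

The name does not reveal $K$. So a learner has to record the labels at some leaf, possibly before it knows that the node is a leaf.

**Lemma 8.** *If $\mathcal C\in\mathrm{PCI}_1$, then $\mathcal T_\theta(\mathcal C)\in\mathrm{PCI}_\theta$, uniformly in a learner for $\mathcal C$.*

*Proof.* Let $M$ witness $\mathcal C\in\mathrm{PCI}_1$. The new learner stores the first name it sees, a string $z$, and a finite set of *open* addresses. Initially $z$ is empty and nothing is open. For each open $u$, it runs an independent copy $M_u$ of $M$ on the labels of the pairs with address $u$, as in Remark 5. On a pair $(u,y)$ it first does the following.

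1. If $u$ is incompatible with some open address, it *stops*, i.e. it moves to a hypothesis which ignores all data.
2. Otherwise, if $u$ is not open and $z$ is a prefix of the position of $u$, it opens $u$ and appends a fair random bit to $z$.

If a name $(\tau,E,c)$ is stored and $\tau[s]$ is open for some $s\in E$, take the least such $s$. The conjecture is then $L(\tau,E,c;H_q)$, where $q$ is the hypothesis of $M_{\tau[s]}$. In all other cases it is $\emptyset$. This machine is computable.

Fix any input sequence $T$, and let $r\in\{0,1\}^\omega$ supply the bits for step 2. Which addresses are opened depends only on $T$ and $r$. Since $z$ only grows, an address is opened at its first occurrence or never. So, unless the learner stops, an opened copy $M_u$ reads a sequence determined by $T$ and $u$ alone. It is a text for the set of all labels occurring with $u$. Hence almost surely all copies converge.

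For confidence, it now suffices to show that *at most one $r$ opens infinitely many addresses*. Suppose $r$ and $r'$ both do. Then neither run stops. The addresses opened under $r$ are pairwise compatible, so they are initial segments of one infinite increasing sequence $Z$ of strings. Define $Z'$ likewise.

If $Z\ne Z'$, some address $u$ opened under $r$ is not an initial segment of $Z'$. After $u$ is opened, $T$ still shows arbitrarily long initial segments of $Z'$. One of them stops the run under $r$, a contradiction. So $Z=Z'$.

By step 2, for every $n$, infinitely many entries of $Z$ extend $r{\restriction}n$, and infinitely many extend $r'{\restriction}n$. If these two strings differed, all extensions of one would precede all extensions of the other. This is impossible, as $Z$ is increasing. Thus $r=r'$.

Finally, let $T$ be a text for $L(\tau,E,c;K)\in\mathcal T_\theta(\mathcal C)$. All its addresses are compatible, so the learner never stops. Let $s$ be the leaf which is a prefix of $r$. With probability at least $\theta$ we have $s\in E$, so assume this. The string $z$ is a prefix of $r$. It can grow beyond $s$ only when an address with position extending $s$ is opened, and the only such address is $\tau[s]$. Therefore $z$ is a prefix of $s$ when $\tau[s]$ first occurs, and $\tau[s]$ is opened. Every copy at a leaf reads a text for $K$, so the final conjecture is almost surely correct. □

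Conversely, given a learner, we can grow a tree whose leaves lie where it is unlikely to react. For given $\tau$ and $c$, let $\sigma_s$ list the pairs $(\tau[t],c(t))$ for the inner nodes $t<s$, in increasing order.

**Lemma 9.** *Let $M$ be a confident machine and $\delta>0$. There are $\tau$ and $c$ such that, for every leaf $s$ and every label $y$, the probability that $M$ changes its mind on $(\tau[s],y)$ directly after $\sigma_s$ is at most $\delta$.*

*Proof.* Start with an undecided root and the empty sequence $\sigma$. While there are undecided nodes, let $s$ be the least one, and let $u$ list the decided nodes followed by $s$.

1. Suppose that for some $y$, the pair $(u,y)$ causes a mind change after $\sigma$ with probability greater than $\delta$. Make $s$ an inner node, set $c(s)=y$, append $(u,y)$ to $\sigma$, and add $s0$ and $s1$ as undecided nodes.
2. Otherwise, make $s$ a leaf.

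If case 1 occurred infinitely often, $\sigma$ would grow to a sequence violating (1). So the construction ends with a finite tree $\tau$. Nodes are decided in increasing order. Hence $u=\tau[s]$ and $\sigma=\sigma_s$ when $s$ is decided, and case 2 gives the claim. □

**Theorem 10.** *The decidable class $\mathcal T_1(\mathcal S)$ of finite sets is in $\mathrm{PCI}_1$, but no deterministic confident machine learns it, computable or not.*

*Proof.* The first claim is Lemma 8. Given a deterministic confident $M$, apply Lemma 9 with $\delta=1/2$, and let $E$ be the set of all leaves. For $y\in\mathbb N$, present the tree listing of $L(\tau,E,c;\{y\})$ and then repeat the name forever. The machine ignores each pair at a leaf. So its limit does not depend on $y$. □

The learner for $\mathcal T_1(\mathcal S)$ succeeds on texts from the class for *every* outcome of its coins. On any other input, at most one coin sequence makes it diverge. Yet, by the theorem, every coin sequence diverges on some input.

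Without confidence there is no such gap.

**Theorem 11.** *If a machine learns $\mathcal C$ with probability one, then some deterministic machine learns $\mathcal C$. Here neither machine is required to be confident or computable.*

The proof is given in the Appendix.

*Remark 12.* Without iterativeness there is no gap either. A confident probabilistic learner with full memory and uniformly decidable hypotheses can be made deterministic, effectively and for every $p>0$, see Appendix.

## 3 Learning in Several Passes

A confident iterative learner has a limit on every text, and this limit is its entire memory. So it can read the text again, starting where it ended. For $\mathcal T_1(\mathcal S)$, a second pass replaces the coins, since the name is then known. We show that in general no fixed number of passes does.

**Definition 13.** Call $f:\mathbb N^2\to\mathbb N$ *convergent* if the sequence $q_{t+1}=f(q_t,x_t)$ is eventually constant for all $q_0$ and all $(x_t)_t$. A *$k$-pass learner* consists of an initial hypothesis, sets $H_q$, and convergent functions $f_1,\dots,f_k$. In pass $i$ it applies $f_i$ along the text, starting from the limit of the previous pass. The same text is used in all passes, and the last limit has to be correct. No computability is required.

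Every deterministic confident machine is a one-pass learner, once its unreachable hypotheses are made to ignore all data.

We will iterate $\mathcal T_1$, using the outermost tree to waste the first pass. However, each later pass then sees the hidden language once per leaf. The number of readings therefore grows, and we use ordinals to organize the induction.

**Definition 14.** Code the ordinals below $\omega^\omega$ by their Cantor normal forms. Let $\mathcal D_0=\mathcal S$ and, for $\alpha>0$,

$$\mathcal D_\alpha=\mathcal T_1\big(\{\{\beta\}\times K:\beta<\alpha,\ K\in\mathcal D_\beta\}\big).$$

With a new datum $*$, let $\mathcal D=\{\{*\}\cup(\{\alpha\}\times K):\alpha<\omega^\omega,\ K\in\mathcal D_\alpha\}$.

**Definition 15.** A *reader* consists of an initial state and a finite list of *stages* $(i,f,g)$. Here $i$ is an index, $f$ is convergent, and $g:\mathbb N\to\mathbb N$ is arbitrary. Its input consists of one listing $\rho_i$ for each index, all of the same finite set. The stages are executed in order. Stage $(i,f,g)$ updates the state by $f$ along $\rho_i$ and then applies $g$.

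If exactly $a_n$ indices are used by exactly $n$ stages, the *rank* of the reader is $\cdots+\omega^2a_3+\omega a_2+a_1$.

**Lemma 16.** *For each reader of rank $\alpha$ there are infinitely many sets in $\mathcal D_\alpha$ which, for suitable listings, all lead to the same final state.*

*Proof.* We use induction on $\alpha$. A reader of rank $0$ has no stages, and $\mathcal S$ is infinite.

Let $\alpha>0$, let $(i,f,g)$ be the first stage, and let $i$ be used by $n$ stages. Apply Lemma 9 with $\delta=1/2$ to $f$ and the initial state. We obtain $\tau$ and $c$. Let $E=\{s_1<\dots<s_m\}$ be the set of all leaves. Let $\beta$ be the rank obtained by replacing $i$ with $m$ new indices, each used $n-1$ times. Then $\beta<\alpha$.

For $K\in\mathcal D_\beta$, put $L_K=L(\tau,E,c;\{\beta\}\times K)\in\mathcal D_\alpha$. From listings $\pi_1,\dots,\pi_m$ and $\rho_j$, $j\ne i$, of $K$, we form listings of $L_K$.

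- For index $i$, take the tree listing which orders the pairs at $s_\ell$ according to $\pi_\ell$.
- For $j\ne i$, replace each entry $y$ of $\rho_j$ by the block $(\tau[s_1],(\beta,y)),\dots,(\tau[s_m],(\beta,y))$. Then append the pairs at inner nodes and the name.

The first stage ignores all pairs at leaves, so its result is independent of $K$ and the listings. Each later stage with index $i$ acts as $m$ stages, reading $\pi_1,\dots,\pi_m$. Each stage with index $j\ne i$ acts as one stage reading $\rho_j$. The data not depending on $K$ are absorbed into the maps $g$ and the initial state. The new update functions apply a convergent function to a block of data, so they are convergent.

Thus the final state on $L_K$ is that of a reader of rank $\beta$ on $K$. As $K\mapsto L_K$ is injective, the induction hypothesis gives the claim. □

**Theorem 17.** *The class $\mathcal D$ is a decidable class of finite sets in $\mathrm{PCI}_1$. For every $k$ and every finite team of $k$-pass learners, there is a text for a set in $\mathcal D$ on which all members of the team fail.*

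*Proof.* Decidability follows by recursion on $\alpha$. Suppose we have $\mathrm{PCI}_1$-learners for the $\mathcal D_\beta$, uniformly in $\beta<\alpha$. To learn the sets $\{\beta\}\times K$, store the first tag $\beta<\alpha$ seen, and run its learner on the data with that tag. Lemma 8 then yields a learner for $\mathcal D_\alpha$. By effective transfinite recursion these learners are uniform in $\alpha$. One more use of tags gives $\mathcal D\in\mathrm{PCI}_1$.

Run the members of a team in parallel, and let $\alpha=\omega^{k-1}$. Given a listing of $K\in\mathcal D_\alpha$, tag its entries with $\alpha$ and append $*,*,\dots$ to get a text. On such texts each pass is a stage, whose map $g$ takes the limit on $*,*,\dots$. All $k$ stages use the same listing, so this reader has rank $\alpha$. By Lemma 16, texts for infinitely many different sets lead to the same tuple of final hypotheses. That tuple describes only finitely many sets. □

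The situation changes if the learner may continue for as long as it needs.

**Definition 18 (FatCI).** We write $\mathcal C\in\mathrm{FatCI}$ if a computable, deterministic, confident machine converges to a correct hypothesis on every fat text for a member of $\mathcal C$.

Such a machine can learn $L$ from any text by rereading it until a pass brings no mind change. Such a pass exists, for otherwise initial parts of the passes would form an input on which it diverges. The hypothesis reached ignores all of $L$, so it is also the limit on some fat text for $L$.

**Theorem 19.** $\mathrm{PCI}_p\subseteq\mathrm{FatCI}$ *for every $p>0$.*

*Proof.* Let $M$ witness $\mathcal C\in\mathrm{PCI}_p$, and fix a rational $\varepsilon$ with $0<\varepsilon<p$. Let $\mu_\sigma$ be the distribution of its hypothesis after $\sigma$, with finite support $S_\sigma$. For finite $F$, put

$$Q(\sigma,F)=\{q\in S_\sigma:q\text{ ignores all }x\in F\},\qquad R(\sigma,F)=\{q\in S_\sigma:F\subseteq H_q\}.$$

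The deterministic learner stores $(\sigma,F)$, both initially empty, and conjectures $\bigcap_{q\in R(\sigma,F)}H_q$. On datum $x$ it acts as follows.

1. If adding $x$ to $F$ changes neither $Q$ nor $R$, it ignores $x$. Otherwise it adds $x$ to $F$.
2. If now $\mu_\sigma(Q(\sigma,F))\le1-\varepsilon$, it searches for a sequence $\rho$ over $F$ such that $M$, after $\sigma$, changes its mind during $\rho$ with probability at least $\varepsilon/2$. It then replaces $(\sigma,F)$ by $(\sigma\rho,\emptyset)$.

The search succeeds, because under repetitions of $F$ the probability of remaining at any $q\notin Q(\sigma,F)$ tends to zero. By (1), there are only finitely many replacements on any input. Between them, each mind change shrinks one of the finite sets $Q$ and $R$. So the learner is confident.

Let $(\sigma,F)$ be its limit on a fat text $T$ for $L\in\mathcal C$. This limit ignores every $x\in L$. Hence all members of $Q(\sigma,F)$ ignore all of $L$, and $R(\sigma,F)=\{q\in S_\sigma:L\subseteq H_q\}$. On the text $\sigma T$ for $L$, the machine $M$ therefore converges to a member of $Q(\sigma,F)$ with probability greater than $1-p$. One of these members must describe $L$. So the intersection is $L$. □

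The Classification Theorem of [5, Theorem 18 and Lemma 40] concerns decidable classes of finite sets which are closed under non-empty subsets. Such a class is in CI iff it has no infinite ascending chain.

**Corollary 20.** *For such classes, membership in $\mathrm{PCI}_p$ is equivalent to membership in $\mathrm{CI}$, for every $p>0$.*

*Proof.* A class in FatCI has no chain $A_0\subsetneq A_1\subsetneq\cdots$. Otherwise we could, for each $i$ in turn, extend the input within $A_i$ until the learner conjectures $A_i$, contradicting confidence. Now apply Theorem 19. □

*Remark 21.* Theorem 19 depends on the coins being forgotten. With a random oracle, whose bits can be read again, a confident iterative learner can learn a class outside FatCI, see Appendix. The same distinction between forms of randomness occurs for streaming algorithms [4]. Our example is also confidently learnable. So fat texts do not make up for the lack of memory under confidence, although they do for ordinary iterative learners [7].

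## 4 Learning with Smaller Probabilities

We first show that nothing changes strictly between two consecutive numbers $1/n$.

**Lemma 22.** *If $\frac1{n+1}<p<p'<\frac1n$, then $\mathrm{PCI}_p=\mathrm{PCI}_{p'}$.*

*Proof.* Let $M$ witness $\mathcal C\in\mathrm{PCI}_p$, and run $(n+1)t$ independent copies of it. This is again a confident machine. We have $(n+1)p>1$ and $np'<1$. So, by Chebyshev's inequality, we can fix $t$ such that on every text from the class, with probability at least $np'$, more than $t$ copies have a correct limit.

In the first step, also choose and store a uniformly random $j\in\{1,\dots,n\}$. Order the sets conjectured by the copies lexicographically by their characteristic sequences, keeping repetitions, and conjecture the set in place $jt$. This set is uniformly decidable, as its first $\ell$ bits are found by sorting the first $\ell$ bits of all the sets.

If more than $t$ copies are correct, the target occupies at least $t+1$ consecutive places among $1,\dots,(n+1)t$. These include one of $t,2t,\dots,nt$. So we succeed with probability at least $np'/n=p'$. □

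Let $\mathcal B=\mathcal T_{3/4}(\mathcal S)$. By Lemmas 8 and 22, $\mathcal B\in\mathrm{PCI}_p$ for all $p<1$. However, some risk of confusing two of its members cannot be avoided.

**Lemma 23.** *For every confident machine $M$ there are listings of two different sets in $\mathcal B$ and a hypothesis which has positive probability after both.*

*Proof.* Apply Lemma 9 with $\delta=1/8$, and run $M$ on the pairs at the inner nodes, in order. Call a leaf $s$ *blind* in a run if the hypothesis held after $\sigma_s$ may ignore both $(\tau[s],0)$ and $(\tau[s],1)$. Each leaf is blind with probability at least $3/4$. So the expected weight of the blind leaves is at least $3/4$.

Fix a run of positive probability whose set $E$ of blind leaves has weight at least $3/4$. Consider the tree listings of $L(\tau,E,c;\{0\})$ and $L(\tau,E,c;\{1\})$. On either one, with positive probability, $M$ follows the fixed run and keeps its hypothesis at every leaf in $E$. Both listings end with the same name, so the claim follows. □

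To move this risk to the probability $1/n$, we add a datum which the learner has to guess. This is a variation of [5, Example 10].

**Definition 24.** Use three disjoint copies of $\mathbb N$, with elements written $x$, $x'$ and $x''$. Let

$$K^{a,j}=K\cup\{0',\dots,(a-1)'\}\cup\{(a+j)',a''\},$$

and let $\mathcal C^{[n]}=\{K^{a,j}:K\in\mathcal C,\ a\in\mathbb N,\ j<n\}$.

If $\mathcal C\in\mathrm{PCI}_p$, then $\mathcal C^{[n]}\in\mathrm{PCI}_{p/n}$. Indeed, run the learner for $\mathcal C$ on the first copy, store the first datum $a''$, and guess $j$.

**Lemma 25.** *Let a confident machine $M$ learn $\mathcal C^{[n]}$ with probability $p$. Let $\rho_0,\rho_1$ be listings of different finite sets $K_0,K_1\in\mathcal C$. If some hypothesis has probability at least $\eta\ge0$ after both, then*

$$p\le\frac1n-\frac\eta{2n}.$$

*Proof.* Let $\delta>0$. By (1), there is an $a$ such that, for both $i$, the machine changes its mind after the datum $(a-1)'$ of $\rho_i,0',1',2',\dots$ with probability at most $\delta$. Let $\mu_i$ be the distribution of its hypothesis at that point. Then

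$$\sum_q\mu_i(q)\prod_{j<n}M\big(q,(a+j)'\big)(q)\ge1-\delta.$$

So each single datum $(a+j)'$ with $j<n$, presented at that point, causes a mind change with probability at most $\delta$.

Let $\nu_i$ be the distribution of the limit on $\rho_i,0',\dots,(a-1)',a'',a'',\dots$. Inserting $(a+j)'$ before the first $a''$ gives a text for $K_i^{a,j}$. Hence

$$p\le\nu_i\{q:H_q=K_i^{a,j}\}+\delta.$$

Let $A_i$ be the set of hypotheses describing some $K_i^{a,j}$ with $j<n$. Summing over $i$ and $j$ gives

$$2np\le\nu_0(A_0)+\nu_1(A_1)+2n\delta.$$

The sets $A_0$ and $A_1$ are disjoint. The inputs defining $\nu_0$ and $\nu_1$ continue identically after $\rho_0$ and $\rho_1$. So both distributions dominate $\eta\nu$, where $\nu$ is the distribution of the limit when this continuation is read from the common hypothesis. Therefore

$$\nu_0(A_0)+\nu_1(A_1)\le\eta+2(1-\eta)=2-\eta.$$

Now let $\delta$ tend to $0$. □

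**Example 26.** Taking $\eta=0$ shows that $\mathcal S^{[n]}$ cannot be learnt confidently with probability greater than $1/n$. So $\bigcup_n\mathcal S^{[n]}$ is in no $\mathrm{PCI}_p$. Two deterministic passes suffice for it: the first stores the singleton and $a$, and the second stores the first $x'$ with $x\ge a$. On a fat text the second task can simply follow the first. Thus the inclusion in Theorem 19 is proper. Together with Theorem 17, we see that coins and $k$ passes are incomparable for every $k\ge2$.

**Theorem 27 (Hierarchy Theorem).** *For $0<p<p'\le1$, we have $\mathrm{PCI}_p=\mathrm{PCI}_{p'}$ iff $[p,p']$ contains no number $1/n$. So, for any $p_n\in(\frac1{n+1},\frac1n)$, the complete hierarchy is*

$$\mathrm{CI}\subsetneq\mathrm{PCI}_1\subsetneq\mathrm{PCI}_{p_1}\subsetneq\mathrm{PCI}_{1/2}\subsetneq\mathrm{PCI}_{p_2}\subsetneq\mathrm{PCI}_{1/3}\subsetneq\cdots.$$

*Each separation is witnessed by a decidable class of finite sets, and persists if the learners on the smaller side may use any oracle.*

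*Proof.* If $[p,p']$ contains no $1/n$, apply Lemma 22. Theorem 10 separates CI from $\mathrm{PCI}_1$. By Example 26, the class $\mathcal S^{[n]}\in\mathrm{PCI}_{1/n}$ separates $1/n$ from all larger probabilities.

It remains to separate $1/n$ from all smaller ones. The class $\mathcal B^{[n]}$ is in $\mathrm{PCI}_p$ for every $p<1/n$. Let $M$ be any confident machine, and apply Lemma 23 to its action on the first copy of $\mathbb N$. This gives listings as in Lemma 25 with $\eta>0$. So $M$ does not learn $\mathcal B^{[n]}$ with probability $1/n$. □

## Appendix

**Addition (for Theorem 11).** Let $M$ learn $\mathcal C$ with probability one. The class is countable, so list it without repetitions as $L_1,L_2,\dots$. For finite $D$, let

$$Q(i,D)=\{q:H_q=L_i\text{ and }q\text{ ignores all of }L_i\setminus D\}.$$

The deterministic machine stores a finite sequence $\sigma$ and a finite list of *cuts* $(t,i,D)$ with $t\le|\sigma|$. A run of $M$ on $\sigma$ is *live* if, for each cut $(t,i,D)$, its hypothesis after $t$ steps lies in $Q(i,D)$. Let $A$ be the union of the sets $L_i\setminus D$ over the stored cuts. There are two modes, and the machine starts in the first.

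*Copying.* The conjecture is $\emptyset$. On datum $x$, append $x$ to $\sigma$, followed by a listing of the content of $\sigma$. Then look for $i$ and $D$ with the following properties.

- (a) $L_i$ is the unique $L'\in\mathcal C$ such that $L'$ contains the content of $\sigma$ and $L'\setminus L_i$ is a finite subset of $A$.
- (b) The probability that the run on $\sigma$ is live and ends outside $Q(i,D)$ is at most $2^{-i-2}$.

If such a pair exists, take the least one, add the cut $(|\sigma|,i,D)$, and start waiting.

*Waiting.* The conjecture is $L_i$. Data from $L_i\setminus D$ are *dropped*, and data from $L_i\cap D$ are collected in a finite set. On the first $x\notin L_i$, append the collected data and $x$ to $\sigma$, and resume copying.

When waiting ends, $\sigma$ contains an element outside $L_i$. So each $i$ occurs in at most one cut. By (b), the run is always live with probability at least $3/4$. We also have the following property, since live runs ignore the inserted data.

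(†) Let $\sigma'$ arise from $\sigma$ by inserting finitely many elements of $L_i\setminus D$ at each cut $(t,i,D)$. Then the probability of any $q$ after $\sigma'$ is at least the probability that the run on $\sigma$ is live and ends in $q$.

Consider a text for $L=L_j$. Suppose the machine waits forever with conjecture $L_i$. Then $L\setminus L_i$ consists of finitely many data dropped earlier, so $L=L_i$ by (a). The collected set stabilizes, and the machine succeeds.

Assume instead that every waiting phase ends. Then $\sigma$ grows to an infinite sequence $S$. Inserting the dropped data at their cuts turns $S$ into a text $T^*$ for $L$. Along $T^*$, the probability that the current hypothesis of $M$ describes $L$ tends to $1$. At a cut $(t,i,D)$, it describes $L_i\ne L$ with probability at least $3/4$, by (†). So there are only finitely many cuts, and the machine eventually copies forever.

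Let $D$ be the set of elements of $L$ missing from $S$. It is a finite subset of $A$. Every element of $L\setminus D$ occurs infinitely often in $T^*$. If $x$ occurs infinitely often and $q$ does not ignore $x$, then convergence to $q$ has probability zero. So the limit on $T^*$ almost surely lies in $Q(j,D)$. By (†), the pair $(j,D)$ satisfies (b) for all sufficiently long $\sigma$.

For such $\sigma$ it also satisfies (a). Indeed, let $L'\in\mathcal C$ contain the content of $\sigma$, with $L'\setminus L$ a finite subset of $A$. Then $L'\setminus(L\setminus D)$ is a finite subset of $A$. Insert its elements at suitable cuts of $\sigma$, and continue with a text for $L'\cap(L\setminus D)$. The result is a text for $L'$. On it, by (†) and (b), $M$ reaches $Q(j,D)$ and stays there with probability at least $3/4-1/8>0$. Hence $L'=L$.

So the machine makes another cut, a contradiction. □

**Addition (for Remark 12).** Consider a probabilistic learner with full memory and uniformly decidable hypotheses. We assume that the joint distribution of its first $t$ hypotheses is a finite rational table, computable from the first $t$ data. Suppose it converges almost surely on all inputs and learns $\mathcal C$ with probability $p$. Fix a rational $\varepsilon$ with $0<\varepsilon<p$.

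Keep a checkpoint, and move it to the present whenever the probability of a mind change since the checkpoint exceeds $\varepsilon$. As in (1), it moves only finitely often. Among the finitely many hypotheses possible at the checkpoint, take those containing all data seen, and conjecture their intersection. These conjectures converge on every input.

On a text for $L\in\mathcal C$, the hypothesis at the last checkpoint is final with probability at least $1-\varepsilon>1-p$. So one of the possible hypotheses describes $L$, and the final intersection is $L$. □

**Addition (for Remark 21).** Let the nodes be the finite sequences $s$ of natural numbers with $s(i)<2^{i+1}$. Let $K_s$ consist of the prefixes of $s$ and the children of $s$. A learner with full memory learns these sets confidently, as any two incomparable data have longest common prefix $s$.

Assume a deterministic confident machine learns them from fat text. Start with the empty sequence $s$. While some node $t$ comparable with $s$ would cause a mind change, present $t$ and replace $s$ by the longer of $s$ and $t$. By confidence this ends. All data presented are prefixes of $s$, and the hypothesis reached ignores all of $K_s\cup K_{s0}$. So it is the limit on fat texts for both sets, a contradiction.

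Now let a random oracle mark two distinct, uniformly chosen children of each node. The learner stores all marked data. When a datum is incomparable with a stored one, it conjectures $K_s$ for their longest common prefix $s$, and stops. It succeeds on every text for $K_s$, since both marked children of $s$ occur.

On an arbitrary input, a diverging run stores infinitely many nodes of one infinite branch. As in Lemma 8, this branch is the same for all diverging runs on that input. Its node of length $i+1$ is marked with probability $2^{-i}$. By the Borel–Cantelli lemma, almost surely only finitely many of its nodes are marked. So the learner converges almost surely. □
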